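# On the Optimal Convergence Rate for Linear Inverse Problems with Convex Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Solvers for ill-posed linear inverse problems usually alternate between a data fidelity step and a projection onto the prior. Tirer and Giryes showed that an upper bound on the rate of projected gradient descent is never worse for the back-projection (BP) fidelity term than for least squares (LS). We determine the best rate that *any* algorithm can guarantee, and show that BP attains it. For $\alpha n$ noiseless rotationally invariant measurements and convex priors of squared Gaussian width $\delta n$, the optimal error reduction per projection is exactly $\sqrt{\delta(1-\alpha)/(\alpha(1-\delta))}$. Our algorithm sustains any rate above this value for exponentially many iterations, at every $\alpha>\delta$. The matching lower bound holds for all randomized algorithms and linearly many iterations. Every method based on LS gradients is strictly slower, even for Gaussian measurements. We also find the optimal rate for an arbitrary measurement matrix in terms of its restricted smallest eigenvalue. It equals the conjugate gradient rate, and over-relaxing the BP iteration attains it globally on every convex set.

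## 1. Introduction

In a linear inverse problem, a signal $x_{gt}\in\mathbb R^n$ is to be estimated from
$$y=Ax_{gt}+e,$$
where $A\in\mathbb R^{m\times n}$ has rank $m<n$ and $e$ is noise. Prior knowledge is often encoded by a closed convex set $\mathcal K$, such as an $\ell_1$ ball, over which a fidelity term is minimized. Two choices for this term are
$$\ell_{LS}(x)=\tfrac12\|y-Ax\|^2,\qquad \ell_{BP}(x)=\tfrac12\|A^\dagger(y-Ax)\|^2,$$
where $A^\dagger=A^T(AA^T)^{-1}$. The second is the back-projection term of [2]. Applying the prior often dominates the cost of an iteration, so speed is measured by the number of projections onto $\mathcal K$.

Tirer and Giryes [1] sought to explain why BP needs fewer iterations than LS. They bounded the rates of projected gradient descent (PGD) by two quantities $P_{LS}$ and $P_{BP}$, and proved that $P_{BP}\le P_{LS}$. This compares upper bounds for one algorithm. It leaves open whether a better LS method could close the gap, and whether some other use of the data could beat BP.

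The sharpest earlier results concern random measurements. Let $m=\alpha n$, and let the tangent cone of $\mathcal K$ at $x_{gt}$ have squared Gaussian width $\delta n$. Recovery is possible when $\alpha>\delta$ [3, 4]. For Gaussian $A$, Oymak, Recht and Soltanolkotabi [5] obtain the PGD rate $\sqrt{6.85\,\delta/\alpha}$ when this is below one, and the rate $1-0.3(\sqrt\alpha-\sqrt\delta)^2/(1+\alpha)$ down to the threshold. The conic singular value bound of [6] controls $P_{BP}$ in the same setting.

Approximate message passing (AMP) suggests much faster rates. The state evolutions of AMP [7] and of orthogonal/vector AMP [8, 9], extended to non-separable denoisers in [10, 11], give the respective factors
$$r_{LS}=\sqrt{\frac{\delta}{\alpha}},\qquad r_{BP}=\sqrt{\frac{\delta(1-\alpha)}{\alpha(1-\delta)}}. \tag{1.1}$$
The same two numbers arise in sketched unconstrained least squares [12]. However, state evolution describes a fixed number of iterations as $n\to\infty$. Its finite-sample versions cover slowly growing horizons [13] or particular separable nonlinearities [14]. The optimality of AMP in [15] concerns a fixed number of steps of separable Lipschitz methods that cannot apply $A^\dagger$.

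For a deterministic matrix, write $\nu=\sqrt{1-P}$, where $P$ is $P_{LS}$ or $P_{BP}$. Restarted acceleration gives a rate $1-\Theta(\nu)$ [16]. Without constraints, the heavy ball method gives $(1-\nu)/(1+\nu)$ [17], which is optimal [18]. Fält and Giselsson obtained this rate for over-relaxed alternating projections between two subspaces [19]. For convex sets they obtained it asymptotically, under an identification assumption that can fail [20].

**Contribution.** Our main result is that $r_{BP}$ is the exact optimal convergence rate for convex priors (Theorems 4.2 and 4.4). In the worst case over priors of the given width, the number of projections that is necessary and sufficient for relative accuracy $\varepsilon$ is
$$(1+o(1))\,\frac{2\log(1/\varepsilon)}{\log\frac{\alpha}{1-\alpha}-\log\frac{\delta}{1-\delta}},\qquad 1\ll\log(1/\varepsilon)\ll n .$$
The upper bound uses one back-projection per iteration, is independent of the singular values of $A$, and also applies to Lipschitz denoisers. The lower bound allows full knowledge of $A$ and unlimited computation. We further show that no method based on LS gradients has a rate below $r_{LS}$, and $r_{LS}>r_{BP}$. So no change of algorithm removes the advantage observed in [1].

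For an arbitrary matrix, we show that the rate $(1-\nu)/(1+\nu)$ is attainable globally on every convex set (Theorems 3.1 and 3.2) and cannot be improved (Corollary 4.5).

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\mathcal P_{\mathcal K}$ for the projection onto $\mathcal K$, and $\Pi_V$ for the projection matrix onto a subspace $V$. The matrix $Q_A=I-A^\dagger A$ projects onto the null space of $A$.

The tangent cone $\mathcal C(x_*)$ at $x_*\in\mathcal K$ is the closed convex cone generated by $\mathcal K-x_*$. For a convex quadratic $\ell$, put $\mu=\|\nabla^2\ell\|^{-1}$ and
$$P_\ell(x_*)=1-\inf\{\mu\,h^T\nabla^2\ell\,h:\ h\in\mathcal C(x_*),\ \|h\|=1\}.$$
For $\ell_{LS}$ and $\ell_{BP}$ these are the quantities $P_{LS}$ and $P_{BP}$ of [1].

The Gaussian width of the prior at $x_{gt}$ is $\omega=\mathbb E\,\phi(g)$ with $g\sim\mathcal N(0,I)$, where
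$$\phi(u)=\sup\{\langle u,h\rangle:\ h\in\mathcal C(x_{gt}),\ \|h\|\le1\}.$$
The function $\phi$ is 1-Lipschitz. The vector $h=\mathcal P_{\mathcal K}(x_{gt}+u)-x_{gt}$ satisfies $\|h\|^2\le\langle u,h\rangle$, so
$$\|\mathcal P_{\mathcal K}(x_{gt}+u)-x_{gt}\|\le\phi(u). \tag{2.1}$$

## 3. Convergence Rates for an Arbitrary Matrix

We begin with a memoryless scheme that is special to BP. We then treat noise and general quadratic fidelity terms. Throughout this section,
$$0<\nu<1,\qquad r=\frac{1-\nu}{1+\nu}.$$

### 3.1. Warm-Up: Over-Relaxed Back-Projection

PGD for the BP term alternates between projecting onto $\mathcal K$ and onto $\{x:Ax=y\}$. As in [19], we over-relax both steps:
$$z_t=x_t+(1+r)\big(\mathcal P_{\mathcal K}(x_t)-x_t\big),\qquad x_{t+1}=z_t+(1+r)A^\dagger(y-Az_t). \tag{3.1}$$

**Theorem 3.1.** *Let $y=Ax_{gt}$, $x_{gt}\in\mathcal K$ and $P_{BP}(x_{gt})\le1-\nu^2$. If $Ax_0=y$, then the iterates (3.1) satisfy*
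$$\|x_t-x_{gt}\|\le(1+3\nu t)\,r^t\,\|x_0-x_{gt}\|\qquad\text{for all }t\ge0 .$$

*Proof.* Translate and scale so that $x_{gt}=0$ and $\|x_0\|=1$. Let $\mathcal K_k$ be $\ker A$ for even $k$ and $\mathcal K$ for odd $k$. For $v\in\ker A$ and $v'\in\mathcal K$, the assumption gives
$$\langle v,v'\rangle=\langle v,Q_Av'\rangle\le\sqrt{1-\nu^2}\,\|v\|\|v'\|=\frac{2\sqrt r}{1+r}\|v\|\|v'\|. \tag{3.2}$$
Denote the sequence $x_0,z_0,x_1,z_1,\dots$ by $u_0,u_1,\dots$. Then $u_k=(1+r)h_k-ru_{k-1}$, where $h_k=\mathcal P_{\mathcal K_k}(u_{k-1})$.

Define $w_{-1}=0$ and $w_k=u_k+rw_{k-1}$. For $k\ge1$ this gives $w_k=(1+r)h_k+r^2w_{k-2}$. By convexity and induction, $(1-r)w_k\in\mathcal K_k$. Since $0\in\mathcal K_k$, the point $v=\frac{r(1-r)}{1+r}w_{k-2}$ also lies in $\mathcal K_k$. Multiplying the projection inequality $\langle u_{k-1}-h_k,h_k-v\rangle\ge0$ by $(1+r)^2$ yields
$$\big\langle(1+r)w_{k-1}-w_k-rw_{k-2},\ w_k-rw_{k-2}\big\rangle\ge0 .$$
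This says that $E_k\le rE_{k-1}$, where
$$E_k=\|w_k\|^2-(1+r)\langle w_k,w_{k-1}\rangle+r\|w_{k-1}\|^2 .$$
As $E_0=1$, we get $E_k\le r^k$. By (3.2), $E_k\ge(\|w_k\|-\sqrt r\|w_{k-1}\|)^2$. Hence $a_k=r^{-k/2}\|w_k\|$ satisfies $a_k\le a_{k-1}+1$, and $a_{k-1}\le k$. Finally,
$$\|u_k\|^2=(1-\nu)E_k+\nu\big(\|w_k\|^2-r^2\|w_{k-1}\|^2\big)\le r^k\big(1+2\nu k+\nu(1-r)k^2\big).$$
Take $k=2t$ and use $1-r\le2\nu$. ∎

The proof does not use that one set is affine. It applies to any two closed convex sets whose tangent cones at a common point obey (3.2), with no smoothness or identification assumption.

### 3.2. General Analysis

For a general quadratic term we modify the projected heavy ball method. In the momentum term, the old iterate $x_{t-1}$ is replaced by the reflection $2x_{t-1}-z_{t-1}$. Starting from any $z_0$, set $x_t=\mathcal P_{\mathcal K}(z_t)$ and
$$\begin{aligned}z_1&=x_0-(1+r)\mu\nabla\ell(x_0)+r(z_0-x_0),\\ z_{t+1}&=x_t-(1+r)^2\mu\nabla\ell(x_t)+r^2\big(x_t-(2x_{t-1}-z_{t-1})\big),\qquad t\ge1.\end{aligned}\tag{3.3}$$

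**Theorem 3.2.** *Let $x_*$ minimize a convex quadratic $\ell$ over $\mathcal K$, and suppose that $P_\ell(x_*)\le1-\nu^2$. Put $z_*=x_*-\nu^{-1}\mu\nabla\ell(x_*)$. Then the iterates (3.3) satisfy*
$$\|x_t-x_*\|\le7(t+2)^2\,r^t\,\|z_0-z_*\|\qquad\text{for all }t\ge0 .$$

The proof is in Appendix A. The noise is arbitrary, and $\mathcal K$ need not contain $x_{gt}$.

**Remark.** If $\nabla^2\ell$ is positive definite with condition number $\kappa$, the same proof applies with any proximal mapping in place of $\mathcal P_{\mathcal K}$. A quadratic plus an arbitrary convex penalty can therefore be minimized at the conjugate gradient rate $(\sqrt\kappa-1)/(\sqrt\kappa+1)$. For general smooth strongly convex functions this rate is impossible [21].

## 4. The Optimal Rate for Random Measurements

In this section $y=Ax_{gt}$, and $0<\delta<\alpha<1$ are fixed. We first show that $r_{BP}$ is attainable, and then that it is optimal.

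### 4.1. Attaining the Rate with Back-Projections

The algorithm accesses the prior through denoisers $D_\tau:\mathbb R^n\to\mathbb R^n$, indexed by a noise level $\tau>0$.

**Condition 4.1.** *For every $\tau>0$ there is a $\Lambda$-Lipschitz function $\phi_\tau$ such that*
$$\|D_\tau(x_{gt}+\tau u)-x_{gt}\|\le\tau\phi_\tau(u)\ \text{ for all }u,\qquad \mathbb E\,\phi_\tau(g)\le\sqrt\delta\ \text{ for }g\sim\mathcal N(0,I/n).$$

By (2.1), the condition holds for $D_\tau=\mathcal P_{\mathcal K}$ with $\Lambda=1$ whenever $x_{gt}\in\mathcal K$ and $\omega^2\le\delta n$. It also holds for any $\Lambda$-Lipschitz denoiser whose mean squared error at $x_{gt}$ is at most $\delta$ times the noise energy.

**Theorem 4.2.** *For every $\Lambda$ and every $r\in(r_{BP},1)$ there are constants $C,c,n_0>0$ and a randomized algorithm with the following property. Let $n\ge n_0$ and $m\ge\alpha n$. Let the row space of $A$ be uniformly distributed, and let $x_{gt}$ and $(D_\tau)$ be fixed and satisfy Condition 4.1. Given $A$, $y$, a point $x_0$ and a bound $R\ge\|x_0-x_{gt}\|$, the algorithm uses at most $t$ denoiser calls and $t$ back-projections to produce $\hat x$ with*
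$$\|\hat x-x_{gt}\|\le C\,r^tR ,$$
*with probability at least $1-te^{-cn}$.*

The algorithm runs in blocks of at most $T$ iterations, where $T$ is a constant. A block is a long-memory form of orthogonal AMP [8, 22]. Its coefficients are measured on held-out rows, in the spirit of cross validation [23].

**Preparing the measurements.** Draw a standard Gaussian $m\times n$ matrix $G$ and a Haar orthogonal $m\times m$ matrix $O$. Multiply $A$ and $y$ on the left by $(GG^T)^{1/2}O(AA^T)^{-1/2}$. By the polar decomposition, the new matrix is standard Gaussian.

Choose $a<\alpha$ and $\delta'\in(\delta,a)$ such that
$$\rho:=\sqrt{\frac{\delta'(1-a)}{a(1-\delta')}}<r .$$
Let $A_0$ consist of $\lfloor an\rfloor$ rows. From the other rows form $T$ disjoint probe matrices $G_0,\dots,G_{T-1}$. Each has $k=\lfloor(\alpha-a)n/T\rfloor$ rows, scaled so that its entries have variance $1/k$.

**Stored vectors.** The algorithm stores a vector $v=q-\beta x_{gt}$ as the known pair $(q,\beta)$. We call $\beta=\beta(v)$ its *weight*. A stored vector of weight one is the error of the known point $q$.

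The algorithm can form linear combinations of stored vectors, and it can compute $Av=Aq-\beta y$. It can therefore apply
$$L=\frac{aI-A_0^\dagger A_0}{\sqrt{a(1-a)}},\qquad\text{with}\qquad\beta(Lv)=\sqrt{\frac a{1-a}}\;\beta(v). \tag{4.1}$$
Up to scaling, $L$ is a BP gradient step with step-size $1/a$.

**One block.** The input is a point $z$ and a level $\tau$, and $\eta>0$ is a small parameter. Store $f_0=(z-x_{gt})/\tau$, which has weight $1/\tau$. For $t=0,1,\dots$ do the following.

1. Put $\gamma_t=\sum_{j\le t}\beta(f_j)^2$. The vector $\gamma_t^{-1}\sum_{j\le t}\beta(f_j)f_j$ has weight one, so it equals $z_t-x_{gt}$ for a known $z_t$. If $\gamma_t^{-1/2}\le\rho^T\tau$ or $t=T$, return $z_t$.
2. Round $\gamma_t^{-1/2}$ up to the nearest number $\tau_t$ of the form $\tau(1+\eta)^{-i}$ with integer $i\ge0$. Draw a uniform unit vector $\zeta_t$. Store $h_t=D_{\tau_t}(z_t)+\eta\tau_t\zeta_t-x_{gt}$, which has weight one.
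3. Find the linear combination $v$ of $f_0,e_1,f_1,\dots,e_t,f_t$ that minimizes $\|G_t(h_t-v)\|$. Store $e_{t+1}=(h_t-v)/\|G_t(h_t-v)\|$.
4. Store $f_{t+1}=Le_{t+1}$.

The vector $\zeta_t$ only serves to make the denominator in step 3 almost surely nonzero.

**Proposition 4.3.** *There are $c_1,c_2>0$, independent of $T$, with the following property. Put $\eta=c_1/T$ and $\kappa=c_2/T^3$. Let $z=x_{gt}+\tau g_0$, where $g_0\sim\mathcal N(0,I/n)$ is independent of $A$. For $n\ge n_0(T)$, the block returns a point within $2\rho^T\tau$ of $x_{gt}$ with probability at least $1-e^{-2\kappa n}$.*

The proof is in Appendix B. The essential feature is that $\kappa$ is only *polynomially* small in $T$. After one block, the estimate depends on $A$ in an uncontrolled way. Adding noise $\kappa^{-1/2}$ times larger than the error masks this dependence. That loss is negligible next to the gain $\rho^T$, so the same matrix can be reused in every block.

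*Proof of Theorem 4.2.* Fix $T$ so large that $2\kappa^{-1/2}\rho^T\le r^T$. Let $\hat x_0=x_0$ and $R_j=r^{jT}R$. Obtain $\hat x_{j+1}$ by running a block with
$$\tau=\kappa^{-1/2}R_j,\qquad z=\hat x_j+\tau g,$$
where $g\sim\mathcal N(0,I/n)$ is fresh. Say that the block fails if its output is farther than $R_{j+1}$ from $x_{gt}$.

Let $p_j(A)$ be the conditional probability of failure, given the prepared matrix, when the input is replaced by $x_{gt}+\tau g$. Proposition 4.3 gives $\mathbb E\,p_j(A)\le e^{-2\kappa n}$.

Now condition on $A$ and on the earlier blocks, and suppose none of them failed. The likelihood ratio between the actual and the replaced input has second moment
$$\exp\big(n\|\hat x_j-x_{gt}\|^2/\tau^2\big)\le e^{\kappa n}.$$
By Cauchy–Schwarz, the conditional probability of failure is at most $e^{\kappa n/2}p_j(A)^{1/2}$. Taking expectations, block $j$ is the first to fail with probability at most $e^{-\kappa n/2}$. A union bound over $\lfloor t/T\rfloor$ blocks proves the theorem with $C=r^{-T}$ and $c=\kappa/2$. ∎

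### 4.2. Lower Bounds and the Intrinsic Advantage of BP

Affine subspaces turn out to be hardest among convex priors of a given width. Let $|m-\alpha n|\le1$. Draw $x_{gt}$ uniformly from the unit sphere, and independently draw a uniform subspace $V$ of dimension $\lfloor\delta n\rfloor$. Put $\mathcal K=x_{gt}+V$. Then $\omega^2\le\delta n$, so Theorem 4.2 covers this prior with $x_0=0$ and $R=1$.

The algorithms below may be randomized and adaptive, and their computations are unrestricted.

**Theorem 4.4.** *In each of the following cases there is $c>0$ such that, for large $n$ and all $t\le cn$, the output of every algorithm satisfies*
$$\|\hat x-x_{gt}\|\ge c\,r^t$$
*with probability at least $1-e^{-cn}$.*

*(a) We have $0<r<r_{BP}$, and $A$ is any fixed matrix of rank $m$. The algorithm knows $A$ and $y$, and makes $t$ calls to $\mathcal P_{\mathcal K}$.*

*(b) We have $0<r<r_{LS}$, and $A$ is an independent Gaussian matrix. The algorithm knows $\mathcal K$, and accesses the data through $t$ evaluations of $\ell_{LS}$ and $\nabla\ell_{LS}$.*

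The proof is in Appendix C. Part (a) and Theorem 4.2 together give the formula in the introduction. Part (b) covers every step-size rule and momentum scheme for LS, and allows unlimited projections.

The optimal rate improves on the LS limit by the factor $r_{BP}/r_{LS}=\sqrt{(1-\alpha)/(1-\delta)}<1$. As $\delta\uparrow\alpha$, the ratio of the corresponding iteration counts tends to $1-\alpha$. This agrees with the observation in [1] that the advantage of BP grows with $m/n$.

Part (a) also shows that the rate of Section 3 is optimal.

**Corollary 4.5.** *Let $0<\nu<1$ and $0<r<(1-\nu)/(1+\nu)$. There is $c>0$ with the following property. Let $A$ be any matrix of rank $m$ for which $d=\min(m,n-m)$ is large. For every algorithm that knows $A$ and $y$ and makes $t\le cd$ projections, there are an affine set $\mathcal K$ and a unit vector $x_{gt}\in\mathcal K$ with $P_{BP}(x_{gt})\le1-\nu^2$, on which the error is at least $cr^t$ with probability at least $1/2$.*

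*Proof.* Choose $\nu'>\nu$ with $(1-\nu')/(1+\nu')>r$. Put $\alpha=(1+\nu')/2$ and $\delta=(1-\nu')/2$, so that $r_{BP}=(1-\nu')/(1+\nu')$.

Let $W$ be the sum of a subspace of dimension $\lfloor\alpha d\rfloor$ in the row space of $A$ and a subspace of dimension $d-\lfloor\alpha d\rfloor$ in its null space. Place the instance of Theorem 4.4(a) inside $W$. Queries outside $W$ give nothing more, since $\mathcal P_{\mathcal K}(z)=\mathcal P_{\mathcal K}(\Pi_Wz)$.

Inside $W$, both $Q_A$ and $\Pi_V$ have asymptotic relative rank $\delta<1/2$. For two such projections in uniformly random relative position, the squared norm of their product converges in probability to $4\delta(1-\delta)$ [24, 25]. Hence $P_{BP}(x_{gt})=\|Q_A\Pi_V\|^2\to1-\nu'^2<1-\nu^2$. Averaging over the instance finishes the proof. ∎

Among gradient methods, the optimality of Theorem 3.2 for LS follows from the classical bound for quadratics [18], by taking $\mathcal K$ parallel to the row space of $A$.

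## 5. Numerical Illustration

The table evaluates the rates for Gaussian $A$ and a subspace prior with $\delta=0.8\alpha$, as $n\to\infty$. In this case
$$1-P_{LS}\to\Big(\frac{\sqrt\alpha-\sqrt\delta}{1+\sqrt\alpha}\Big)^2,\qquad 1-P_{BP}\to\Big(\sqrt{\alpha(1-\delta)}-\sqrt{\delta(1-\alpha)}\Big)^2 .$$
Each entry is the number of iterations per decimal digit, $\log10/\log(1/\text{rate})$. The entries come from the formulas and not from simulations.

| | $\alpha=0.1$ | $\alpha=0.5$ | $\alpha=0.9$ |
|---|---|---|---|
| PGD with LS, bound of [1] | 3600 | 1200 | 870 |
| PGD with BP, bound of [1] | 1900 | 230 | 41 |
| Scheme (3.3) with LS | 45 | 26 | 22 |
| Over-relaxed BP (3.1) | 33 | 11 | 4.8 |
| Limit $r_{LS}$ for all LS methods | 21 | 21 | 21 |
| Optimal rate $r_{BP}$ | 19 | 11 | 3.7 |

At $\alpha=0.5$, the ratio used in most experiments of [1], the memoryless scheme (3.1) is already nearly optimal. It is almost twice as fast as any LS method can be.

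## 6. Conclusion

We determined the optimal convergence rate for convex priors in two settings: in terms of the Gaussian width for random measurements, and in terms of $P_{BP}$ for an arbitrary matrix. Back-projection attains both rates, while LS gradient methods are provably slower.

Optimality here is in the worst case over priors, and a particular known prior may admit faster specialized methods. Section 4 assumes noiseless data and proportional dimensions, and its constants are not tuned for practice. We do not know whether a memoryless iteration can sustain the rate $r_{BP}$ for all $\delta<\alpha$.

## Appendix A. Proof of Theorem 3.2

Optimality of $x_*$ gives $\mathcal P_{\mathcal K}(z_*)=x_*$. Since $1/\nu=(1+r)/(1-r)$, the pair $(z_*,x_*)$ is a fixed point of both lines of (3.3). Put
$$h_t=r^{-t}(x_t-x_*),\quad u_t=r^{-t}(z_t-z_*),\quad B=\frac{I-\mu\nabla^2\ell}{1-\nu^2},\quad J=4B-2I .$$
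The matrix $B$ is positive semidefinite. We write $\|v\|_B^2=v^TBv$. The assumption says that $\|v\|_B\le\|v\|$ on $\mathcal C(x_*)$. Firm nonexpansiveness of the projection gives $\|h_t\|^2\le\langle u_t,h_t\rangle$.

If $u_0=0$, the iterates are constant. Otherwise normalize $\|u_0\|=1$, so that $\|h_0\|_B\le1$. Using $1-\nu^2=4r/(1+r)^2$, the iteration becomes
$$u_1=Jh_0+u_0-2(1-\nu)Bh_0,\qquad u_{t+1}=u_{t-1}+Jh_t-2h_{t-1}.$$
Define $w_{-2}=w_{-1}=0$ and $w_t=w_{t-2}+h_t$. By induction,
$$u_t=Jw_{t-1}-2w_{t-2}+d_t,$$
where $d_t=u_0$ for even $t$ and $d_t=u_0-2(1-\nu)Bh_0$ for odd $t$.

Let $E_t=\|w_t\|^2-\langle w_t,Jw_{t-1}\rangle+\|w_{t-1}\|^2$. Then $E_{-1}=0$ and
$$E_t-E_{t-1}=\langle h_t,\,w_t+w_{t-2}-Jw_{t-1}\rangle=\langle h_t,\,h_t-u_t+d_t\rangle\le\langle h_t,d_t\rangle. \tag{A.1}$$
Put $p_t=w_t+w_{t-1}=\sum_{j\le t}h_j$, which lies in $\mathcal C(x_*)$, and put $q_t=w_t-w_{t-1}$. Then $E_t=\|p_t\|^2-\|p_t\|_B^2+\|q_t\|_B^2$. The sum of the $h_j$ over odd $j\le t$ is $(p_t\pm q_t)/2$. Summing (A.1) therefore gives
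$$\|p_t\|^2-\|p_t\|_B^2+\|q_t\|_B^2\le\|p_t\|+\|p_t\|_B+\|q_t\|_B. \tag{A.2}$$
Since $s-s^2\le1/4$ for all $s$, (A.2) implies $(\|p_t\|+\|p_t\|_B)(\|p_t\|-\|p_t\|_B-1)\le1/4$. Hence
$$\|p_t\|\le\|p_t\|_B+\tfrac32. \tag{A.3}$$

Next use $\|p_t\|_B\le\|p_t\|$ on the left of (A.2). On the right, use (A.3) and $p_t=2w_{t-1}+q_t$. This gives
$$\|q_t\|_B^2\le4\|w_{t-1}\|_B+3\|q_t\|_B+\tfrac32 .$$
With $b_t=\sqrt{1+\|w_t\|_B}$, it follows that $\|q_t\|_B\le\frac32+2b_{t-1}$. Thus
$$b_t^2\le b_{t-1}^2+2b_{t-1}+\tfrac32\le\big(b_{t-1}+\tfrac54\big)^2 .$$
Since $b_{-1}=1$, we get $b_t\le\frac54(t+2)$. By (A.3), $\|p_t\|\le b_t^2+b_{t-1}^2\le\frac{25}8(t+2)^2$. Therefore $\|h_t\|=\|p_t-p_{t-1}\|\le7(t+2)^2$. ∎

## Appendix B. Proof of Proposition 4.3

### B.1. Concentration and Conditioning

We use the following standard consequence of concentration on the sphere. Let $\Pi$ be a fixed orthogonal projection of rank $j$. Let $\theta$ be uniform on the unit sphere of a subspace of codimension at most $c\eta^2n$, or let $\theta\sim\mathcal N(0,I/n)$. Then
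$$\mathbb P\Big(\big|\|\Pi\theta\|-\sqrt{j/n}\big|>\eta\Big)\le Ce^{-c\eta^2n}. \tag{B.1}$$

The next two lemmas are versions of the conditioning arguments of [26, 9, 27].

**Lemma B.1.** *Let the law of $X$ be invariant under a compact group $\mathcal G$, and let $F$ be a $\mathcal G$-equivariant map. For almost every $v$, the law of $X$ given $F(X)=v$ is invariant under the stabilizer of $v$.*

*Proof.* Let $\lambda_v$ be a version of the conditional law. For each $O\in\mathcal G$, the family $O^{-1}\lambda_{Ov}$ is another version. Averaging over the Haar measure gives a version with $\lambda_{Ov}=O\lambda_v$ for all $O$ and $v$. ∎

**Lemma B.2.** *Let $N$ be either (i) a uniformly random orthogonal projection of fixed rank, or (ii) $A^TA$ for a Gaussian $m\times n$ matrix $A$. Suppose $N$ has been applied to finitely many vectors, each determined by the earlier results and by data independent of $N$. Let $\mathcal H$ be the span of these vectors, together with the results in case (i). Let $e\perp\mathcal H$ be a unit vector determined by this history. Then, conditionally on the history, the following holds with $\theta$ uniform on the unit sphere of $(\mathcal H+\mathbb Re)^\perp$.*

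*(i) The restriction of $N$ to $\mathcal H^\perp$ is a uniformly random projection of known rank, and $Ne=\xi e+\sqrt{\xi(1-\xi)}\,\theta$ with $\xi=\|Ne\|^2$.*

*(ii) If $j=\dim\mathcal H<m$, then $Ne\in N\mathcal H+\xi(e+\sigma\theta)$ with $\xi>0$ and $\sigma^2\sim\chi^2_{n-j-1}/\chi^2_{m-j}$.*

*Proof.* (i) The space $\mathcal H$ is invariant under $N$. By induction and Lemma B.1, the conditional law of $N$ is invariant under conjugation by orthogonal maps that fix $\mathcal H$ pointwise. This gives the first claim. The second follows from $\langle e,Ne\rangle=\|Ne\|^2$.

(ii) We may take unit variance. For $j=0$, let $b=Ae$ and let $A'$ be the restriction of $A$ to $e^\perp$. Then $Ne=\|b\|^2(e+g/\|b\|)$, where $g=A'^Tb/\|b\|$ is standard Gaussian on $e^\perp$ and independent of $b$. Moreover,
$$N=\frac{(Ne)(Ne)^T}{\langle e,Ne\rangle}+A'^T\Big(I-\frac{bb^T}{\|b\|^2}\Big)A' .$$
The last term is a Wishart matrix on $e^\perp$ with $m-1$ degrees of freedom, independent of $(b,g)$. Apply the same argument to it inductively. ∎

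### B.2. Analysis of a Block

In this subsection $C$ and $c$ may depend on $a,\alpha,\delta,\delta'$ and $\Lambda$, but not on $T$. We assume that $\eta T=c_1$ is small and that $n$ is large in terms of $T$. Put
$$\mathcal H_t=\operatorname{span}(e_1,f_1,\dots,e_t,f_t),\qquad\mathcal S_t=\mathcal H_t+\mathbb Rf_0 .$$
The block depends on $A_0$ only through the products $A_0^\dagger A_0e_j$. So Lemma B.2(i) applies with $\mathcal H=\mathcal H_t$.

**The probes are accurate.** The space $\mathcal S_t+\mathbb Rh_t$ has dimension at most $2T$ and is independent of $G_t$. By the standard singular value bounds for Gaussian matrices, except with probability $2e^{-c\eta^2k}$ we have
$$|\langle G_tv,G_tv'\rangle-\langle v,v'\rangle|\le\eta\|v\|\|v'\|$$
for all $v,v'$ in this space. Step 3 makes $G_te_{t+1}$ a unit vector orthogonal to $G_t\mathcal S_t$. Therefore
$$\big|\|e_{t+1}\|-1\big|\le C\eta,\qquad\|\Pi_{\mathcal S_t}e_{t+1}\|\le C\eta. \tag{B.2}$$

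**Back-projection produces a fresh Gaussian vector.** Let $e'$ be the normalized component of $e_{t+1}$ orthogonal to $\mathcal H_t$. Under (B.2), $\|e'-e_{t+1}\|\le C\eta$. Lemma B.2(i) gives
$$Le'=\frac{(a-\xi)e'-\sqrt{\xi(1-\xi)}\,\theta}{\sqrt{a(1-a)}} .$$
After enlarging the probability space, we may write $-\theta$ as the normalized projection onto $(\mathcal H_t+\mathbb Re')^\perp$ of a vector $g_{t+1}\sim\mathcal N(0,I/n)$ that is independent of the history. If the block has already stopped, let $g_{t+1}$ be a fresh draw. In this way $g_0,\dots,g_T$ are independent.

By (B.1), except with probability $Ce^{-c\eta^2n}$, the three quantities
$$|\xi-a|,\qquad\big|\|g_{t+1}\|-1\big|,\qquad\|\Pi_{\mathcal S_t+\mathbb Re'}\,g_{t+1}\|$$
are at most $C\eta$. Since $\|L\|\le C$, we then have
$$\|f_{t+1}-g_{t+1}\|\le C\eta,\qquad\|\Pi_{\mathcal S_t+\mathbb Re_{t+1}}f_{t+1}\|\le C\eta. \tag{B.3}$$
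Also $f_0=g_0$ has norm within $\eta$ of one, with the same probability. The constants in (B.2) and (B.3) do not grow with $t$, because each step orthogonalizes against the actual earlier vectors.

**The denoiser is good on the whole Gaussian span.** For a fixed unit vector $s\in\mathbb R^{T+1}$, the vector $\sum_js_jg_j$ has law $\mathcal N(0,I/n)$. For a fixed level $\tau'$, Gaussian concentration gives $\phi_{\tau'}(\sum_js_jg_j)\le\sqrt\delta+\eta$, except with probability $e^{-n\eta^2/(2\Lambda^2)}$.

Take a union bound over an $\eta$-net of vectors $s$ and over the grid levels $\tau'\in[\rho^T\tau,\tau]$. The number of pairs does not depend on $n$ or $\tau$. The matrix with columns $g_j$ has norm at most $2$, except with probability $e^{-cn}$. So for all these levels and all unit vectors $s$,
$$\phi_{\tau'}\Big(\sum_js_jg_j\Big)\le\sqrt\delta+C\eta. \tag{B.4}$$

Since $\eta^2k\ge c\,c_1^2n/T^3$, all the exceptional events together have probability at most $e^{-2c_2n/T^3}$ for $n\ge n_0(T)$, with $c_2$ independent of $T$. From now on we assume that none of them occurs.

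**The weights grow.** By (B.2) and (B.3), the Gram matrix of $f_0,e_1,f_1,\dots$ is entrywise within $C\eta$ of the identity. Its eigenvalues therefore lie in $[1-C\eta T,\,1+C\eta T]$.

We have $z_t-x_{gt}=\gamma_t^{-1/2}\sum_{j\le t}s_jf_j$ for a unit vector $s$. In particular, $\|z_t-x_{gt}\|\le2\gamma_t^{-1/2}$. Suppose the block does not stop at step $t$. By (B.3), the vector $(z_t-x_{gt})/\tau_t$ is within $C\eta T$ of $\sum_js_jg_j$. Condition 4.1 and (B.4) then give
$$\|h_t\|\le\gamma_t^{-1/2}\big(\sqrt\delta+C\eta T\big).$$

As a stored vector, $h_t$ is a linear combination of $f_0,e_1,f_1,\dots,f_t,e_{t+1}$. Its coefficient vector has squared norm at most $\|h_t\|^2/(1-C\eta T)$. Since $\beta(h_t)=1$, Cauchy–Schwarz yields
$$\gamma_t+\sum_{j=1}^{t+1}\beta(e_j)^2\ge\frac{1-C\eta T}{\|h_t\|^2}\ge\frac{\gamma_t}{\delta'},$$
provided that $c_1$ is small enough. By (4.1),
$$\gamma_{t+1}\ge\frac a{1-a}\sum_{j=1}^{t+1}\beta(e_j)^2\ge\frac a{1-a}\cdot\frac{1-\delta'}{\delta'}\,\gamma_t=\frac{\gamma_t}{\rho^2}.$$
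As $\gamma_0=\tau^{-2}$, the block stops at some $t\le T$ with $\gamma_t^{-1/2}\le\rho^T\tau$. Its output is then within $2\rho^T\tau$ of $x_{gt}$. ∎

## Appendix C. Proof of Theorem 4.4

**A common formulation.** Condition on the randomness of the algorithm, and in case (b) also on $V$. In both cases the algorithm knows an orthogonal projection $Q$ of asymptotic relative rank $q$, and the vector $(I-Q)x_{gt}$. A query $z$ reveals the *answer* $N(z-x_{gt})$, where $N$ is hidden. The table specifies these objects and two constants used below.

| | $N$ | $Q$ | $q$ | $\sigma_0^2$ | $\iota$ |
|---|---|---|---|---|---|
| (a) | $I-\Pi_V$ | $Q_A$ | $1-\alpha$ | $\delta/(1-\delta)$ | $1$ |
| (b) | $A^TA$ | $\Pi_V$ | $\delta$ | $1/\alpha$ | $0$ |

In case (b), a query also reveals the scalar $\langle z-x_{gt},N(z-x_{gt})\rangle$. Put
$$\Theta=\frac{1/q-\iota}{\sigma_0^2}>1 .$$
Then $\Theta=r_{BP}^{-2}$ in case (a) and $\Theta=r_{LS}^{-2}$ in case (b).

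At each moment we consider three subspaces.

- $\mathcal U$ is the smallest $Q$-invariant subspace containing $(I-Q)x_{gt}$ and all queries and answers so far. The algorithm knows it.
- $\mathcal S=\mathcal U+\mathbb Rx_{gt}$. It is also $Q$-invariant.
- $\mathcal H$ is the span of the vectors $z-x_{gt}$ for the answered queries, together with the answers in case (a).

We have $\mathcal H\subseteq\mathcal S$ and $N\mathcal H\subseteq\mathcal U$.

As long as $x_{gt}\notin\mathcal U$, let $p$ be the unique vector in $\mathcal S$ with $p\perp\mathcal U$ and $\langle p,x_{gt}\rangle=1$. Explicitly, $p=w/\|w\|^2$ with $w=x_{gt}-\Pi_{\mathcal U}x_{gt}$, and so $Qp=p$. We track
$$\Gamma=\|p\|^2=\operatorname{dist}(x_{gt},\mathcal U)^{-2},\qquad\Phi=\operatorname{dist}(p,\mathcal H)^2 .$$
Fix a small $\eta>0$, and let $t\le c\eta^2n$. All three subspaces then have dimension at most $4t+4$. Constants below depend only on $\alpha$ and $\delta$.

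**Posing a query.** Consider the orthogonal maps $O$ that fix $\ker Q+\mathcal U$ pointwise, acting by $(N,x_{gt})\mapsto(ONO^T,Ox_{gt})$. The conditional law of $(N,x_{gt})$, given the algorithm's observations, is invariant under these maps. This holds initially, and Lemma B.1 preserves it at each step. Indeed, under the maps that also fix the query, the answer is equivariant and the scalar in case (b) is invariant.

Thus $w/\|w\|$ is conditionally uniform on the unit sphere of $\operatorname{range}(Q)\cap\mathcal U^\perp$, a space of dimension at least $qn/2$. Adding a query to $\mathcal U$ adds at most one direction from this space. Except with probability $Ce^{-c\eta^2n}$, the component of $w$ in that direction is at most $\eta\|w\|$. So $\Gamma$ increases by at most $2\eta^2\Gamma$. The change in $p$ is orthogonal to the old $\mathcal S$, and hence to $\mathcal H$. Therefore $\Phi$ increases by the same amount.

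**Receiving the answer.** Now $z-x_{gt}\in\mathcal S$. If this vector lies in $\mathcal H$, nothing changes. Otherwise, let $e\in\mathcal S$ be its normalized component orthogonal to $\mathcal H$. Put $b=\langle p,e\rangle^2$, and note that $b\le\Phi\le\Gamma$.

Apply Lemma B.2, conditioning on $x_{gt}$ as well as on the past answers. Modulo $\mathcal U$, the new answer is a nonzero multiple of $e+\sigma\theta$, where $\theta$ is uniform on the unit sphere of $(\mathcal H+\mathbb Re)^\perp$. In case (a), $\sigma^2=(1-\xi)/\xi$. Let $\theta_\perp=\theta-\Pi_{\mathcal S}\theta$. By (B.1), except with probability $Ce^{-c\eta^2n}$,
$$|\sigma-\sigma_0|\le C\eta,\qquad\|\Pi_{\mathcal S}\theta\|\le C\eta,\qquad\big|\|Q\theta_\perp\|^2-q\big|\le C\eta .$$
The updated vector $p$ is
$$p^+=p-\frac{\langle p,e+\sigma\theta\rangle}{\sigma\|Q\theta_\perp\|^2}\,Q\theta_\perp .$$
To verify this, note that $Q\theta_\perp$ lies in the updated space $\mathcal S^+$ and is orthogonal to $\mathcal S$. Also $Qp^+=p^+$ and $\langle p^+,e+\sigma\theta\rangle=0$. Hence $p^+\perp\mathcal U^+$ and $\langle p^+,x_{gt}\rangle=1$, as required.

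Since $|\langle p,\theta\rangle|\le C\eta\sqrt\Gamma$, we obtain
$$\Gamma^+=\Gamma+\frac b{\sigma_0^2q}+O(\eta\Gamma).$$
The space $\mathcal H$ gains the direction $e$, and in case (a) also the direction $\theta$. We have $\Pi_{\mathcal H}p^+=\Pi_{\mathcal H}p$, $\langle p^+,e\rangle^2=b$ and $\langle p^+,\theta\rangle^2=b/\sigma^2$. Consequently
$$\Phi^+=\Phi+\frac b{\sigma_0^2q}-b-\frac{\iota b}{\sigma_0^2}+O(\eta\Gamma)=\Phi+(\Theta-1)b+O(\eta\Gamma).$$

**Completing the proof.** Combine the two steps and use $b\le\Phi$. One full query changes $(\Phi,\Gamma)$ into a pair satisfying
$$\Phi^+\le\Theta\Phi+C\eta\Gamma,\qquad\Gamma^+\le(1+C\eta)\Gamma+C\Phi .$$
Thus $\Phi+\sqrt\eta\,\Gamma$ grows by a factor of at most $\Theta+C'\sqrt\eta$. Choose $\eta$ so that this factor is at most $r^{-2}$.

Initially $\Phi=\Gamma=\|Qx_{gt}\|^{-2}\le2/q$, except with exponentially small probability. After $t$ queries, therefore,
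$$\Gamma\le\frac4{q\sqrt\eta}\,r^{-2t}.$$
Treat the output $\hat x$ as one more posed query. This at most doubles $\Gamma$ and places $\hat x$ in $\mathcal U$. Hence
$$\|\hat x-x_{gt}\|^2\ge\frac{q\sqrt\eta}8\,r^{2t}.$$
A union bound over the $O(t+1)$ exceptional events completes the proof. ∎

## References

[1] T. Tirer and R. Giryes, *On the convergence rate of projected gradient descent for a back-projection based objective*, SIAM J. Imaging Sci., 14 (2021); arXiv:2005.00959.

[2] T. Tirer and R. Giryes, *Back-projection based fidelity term for ill-posed linear inverse problems*, IEEE Trans. Image Process., 29 (2020).

[3] V. Chandrasekaran, B. Recht, P. A. Parrilo, and A. S. Willsky, *The convex geometry of linear inverse problems*, Found. Comput. Math., 12 (2012).

[4] D. Amelunxen, M. Lotz, M. B. McCoy, and J. A. Tropp, *Living on the edge: Phase transitions in convex programs with random data*, Inf. Inference, 3 (2014).

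[5] S. Oymak, B. Recht, and M. Soltanolkotabi, *Sharp time–data tradeoffs for linear inverse problems*, IEEE Trans. Inform. Theory, 64 (2018); arXiv:1507.04793.

[6] C. Thrampoulidis and B. Hassibi, *Isotropically random orthogonal matrices: Performance of LASSO and minimum conic singular values*, arXiv:1503.07236.

[7] D. L. Donoho, A. Maleki, and A. Montanari, *Message-passing algorithms for compressed sensing*, Proc. Natl. Acad. Sci. USA, 106 (2009).

[8] J. Ma and L. Ping, *Orthogonal AMP*, IEEE Access, 5 (2017).

[9] S. Rangan, P. Schniter, and A. K. Fletcher, *Vector approximate message passing*, IEEE Trans. Inform. Theory, 65 (2019).

[10] R. Berthier, A. Montanari, and P.-M. Nguyen, *State evolution for approximate message passing with non-separable functions*, Inf. Inference, 9 (2020).

[11] A. K. Fletcher, P. Pandit, S. Rangan, S. Sarkar, and P. Schniter, *Plug-in estimation in high-dimensional linear inverse problems: A rigorous analysis*, NeurIPS, 2018.

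[12] J. Lacotte and M. Pilanci, *Optimal randomized first-order methods for least-squares problems*, ICML, 2020.

[13] C. Cademartori and C. Rush, *A non-asymptotic analysis of generalized vector approximate message passing algorithms with rotationally invariant designs*, IEEE Trans. Inform. Theory, 70 (2024).

[14] G. Li and Y. Wei, *A non-asymptotic distributional theory of approximate message passing for sparse and robust regression*, arXiv preprint, 2024.

[15] M. Celentano, A. Montanari, and Y. Wu, *The estimation error of general first order methods*, COLT, 2020.

[16] I. Necoara, Yu. Nesterov, and F. Glineur, *Linear convergence of first order methods for non-strongly convex optimization*, Math. Program., 175 (2019).

[17] B. T. Polyak, *Some methods of speeding up the convergence of iteration methods*, USSR Comput. Math. Math. Phys., 4 (1964).

[18] A. S. Nemirovsky, *Information-based complexity of linear operator equations*, J. Complexity, 8 (1992).

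[19] M. Fält and P. Giselsson, *Optimal convergence rates for generalized alternating projections*, IEEE CDC, 2017.

[20] M. Fält and P. Giselsson, *Generalized alternating projections on manifolds and convex sets*, arXiv preprint, 2021.

[21] Y. Drori and A. Taylor, *On the oracle complexity of smooth strongly convex minimization*, J. Complexity, 68 (2022).

[22] K. Takeuchi, *On the convergence of orthogonal/vector AMP: Long-memory message-passing strategy*, IEEE Trans. Inform. Theory, 68 (2022).

[23] R. Ward, *Compressed sensing with cross validation*, IEEE Trans. Inform. Theory, 55 (2009).

[24] K. W. Wachter, *The limiting empirical measure of multiple discriminant ratios*, Ann. Statist., 8 (1980).

[25] B. Collins and C. Male, *The strong asymptotic freeness of Haar and deterministic matrices*, Ann. Sci. Éc. Norm. Supér., 47 (2014).

[26] E. Bolthausen, *An iterative construction of solutions of the TAP equations for the Sherrington–Kirkpatrick model*, Comm. Math. Phys., 325 (2014).

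[27] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, *The gradient complexity of linear regression*, COLT, 2020.
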